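# Instance-Optimal Support Bounds for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Support-based bounds explain how domain adaptation can succeed without making the two domains identical. The bound of Johansson, Sontag and Ranganath (2019) controls the target risk by an information-loss term and by two terms regarded as observable. These two terms depend on unknown densities, and for continuous representations no sample can certify them. For discrete or quantized representations, we replace them by a statistic that is valid for all domains and optimal on each one. When the density ratio is bounded, a constant factor more data lets it match, up to a root-$n$ error, every valid bound that ignores the names of the codes, including bounds designed for the domains at hand. The guarantee extends to targets with unsupported mass at a logarithmic cost in the accuracy. We also prove that a polynomial dependence on the density ratio is unavoidable.

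## 1 Introduction

Models are routinely used on populations from which no labels were collected. A diagnostic rule fitted in one hospital is adopted by another, and a fraud detector built for one market is launched in the next. Before deployment, one would like a number that can be computed from the available data and that bounds the error on the new population with high probability.

Importance weighting provides such a number when the source covers the target and their density ratio is known (Cortes et al., 2010). Johansson et al. (2019) dispensed with coverage and allowed an arbitrary representation. Their main theorem bounds the target risk by a weighted source risk, a penalty for insufficient support, and a term $\eta$ for the information that the representation discards. The first two terms involve no target labels, but they do involve both population densities.

We ask what the best replacement for these two terms is when only samples are available. A worst-case rate would not settle this, because some pairs of domains are far easier to certify than others. We therefore compare with the best valid bound for each pair separately.

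First, we identify two obstacles. Nothing can be certified for a continuous representation without further assumptions. Moreover, if the density ratio is as large as $W$, no single bound can match all tailored ones unless it uses a factor polynomial in $W$ more labeled data.

Second, for discrete representations we construct a statistic $U$ such that $R_t\le U+\eta$ with high probability, whatever the domains. If the density ratio is at most $W$, then with $O(WN)$ source and $O(N)$ target points, $U$ is within $O(N^{-1/2})$ of the best value that any valid symmetric bound reaches from $N$ points of each. This is our main result, Theorem 2, which also covers unbounded ratios and unsupported mass.

Finally, we derive explicit sample sizes. In some regimes $U$ is nearly exact although almost no target point shares its code with a labeled point.

## 2 Background

We observe independent labeled points from a source distribution $p_s(X,Y)$ and unlabeled points from a target distribution $p_t(X)$.

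**Assumption 1 (Covariate shift).** $p_s(Y\mid X)=p_t(Y\mid X)$.

A hypothesis is $h=f\circ\phi$, and we call $Z=\phi(X)\in\mathcal Z$ the *code* of $X$. Both $f$ and $\phi$ are fixed independently of the samples used for the bound, for instance by training on a separate split. We write $\ell\in\{0,1\}$ for the zero-one loss of $h$, and $R_s,R_t$ for its means in the two domains.

### 2.1 The support-based bound

The excess target information loss of Johansson et al. (2019) can be written as
$$\eta=\mathbb E_{p_t(z)}\big[\mathbb E_t[\ell\mid z]-\mathbb E_s[\ell\mid z]\big].$$
Where $p_s(z)=0$, the value $\mathbb E_s[\ell\mid z]\in[0,1]$ is a convention. Our results hold for any choice.

**Theorem 1 (Johansson et al., 2019, Theorem 2).** *For $\epsilon>0$, let $w^\epsilon(z)=p_t(z)/p_s(z)$ if $p_s(z)\ge\epsilon$, and $w^\epsilon(z)=1$ otherwise. Then*
$$R_t\le B_\epsilon+\eta,\qquad B_\epsilon:=\mathbb E_s[w^\epsilon(Z)\,\ell]+\int_{p_s(z)<\epsilon}\big(p_t(z)-p_s(z)\big)_+\,dz .$$

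For discrete codes the integral is a sum. Put $L(z)=\mathbb E_s[\ell\mid z]$ if $p_s(z)>0$ and $L(z)=1$ otherwise, and let $\theta=\mathbb E_t[L(Z)]$. The inequality $p_tL\le p_sL+(p_t-p_s)_+$ and dominated convergence give
$$R_t-\eta\ \le\ \theta\ =\ \inf_{\epsilon>0}B_\epsilon. \tag{1}$$

### 2.2 Bounds computed from samples

A *problem* consists of a source law for $(Z,\ell)$ and a target law for $Z$.

**Definition 1.** A *certificate of size $(n,m)$* is a possibly randomized statistic $V\in[0,1]$ of $n$ source pairs $(z,\ell)$ and $m$ target codes such that $\Pr(V\ge\theta)\ge2/3$ on every problem. It *reaches* $v$ on a problem if $\Pr(V\le v)\ge2/3$ there.

Certificates are exactly the statistics that can replace $B_\epsilon$ in Theorem 1. One direction is (1). For the other, any problem arises with $\phi$ the identity, $f\equiv0$ and $p(Y=1\mid z)=L(z)$, in which case $\eta=0$ and $R_t=\theta$.

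Renaming discrete codes changes none of $R_t$, $\eta$ and $B_\epsilon$. Our benchmark has the same invariance.

**Definition 2.** A certificate is *symmetric* if the law of its output is unchanged when one bijection of $\mathcal Z$ is applied to all input codes. For a given problem, $\mathrm{opt}_{n,m}$ is the infimum of the values reached on it by symmetric certificates of size $(n,m)$.

The certificates in this infimum may be designed with full knowledge of the problem. If $\mathcal Z$ is finite, any certificate that reaches $v$ on all renamings of a problem can be made symmetric by renaming at random.

## 3 Related work

The shortcomings of exact invariance were also shown by Zhao et al. (2019), and weaker requirements on supports were developed by Wu et al. (2019) and Tong et al. (2022). Clivio et al. (2024, 2026) bound the causal analogue of $\eta$ by the part of the density ratio that a representation loses. Breitholtz and Johansson (2022) found that most adaptation bounds are vacuous or cannot be estimated, and that importance weighting gives the tightest estimable one when overlap can be assumed.

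The closest finite-sample results concern point estimation on $k$ categories. Ma et al. (2022) give a minimax optimal Chebyshev estimator, given the target law and a lower bound on the source probabilities. Under a bounded density ratio, Zeng et al. (2024) prove a lower bound of order $k^2/(n\log n)^2+1/n$ on the mean squared error, and Tan and Syrgkanis (2026) report an estimator that attains it. These are worst-case guarantees that rely on their coverage assumptions. Our bound is valid without such assumptions and is optimal problem by problem.

Our benchmark comes from competitive testing. Acharya et al. (2012) show that matching all symmetric closeness tests costs a polynomial factor in the sample size. Blanc et al. (2025) obtain a polylogarithmic factor for uniformity testing and ask about other symmetric properties. We know of no earlier guarantee of this type for the target risk.

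Several of our tools are borrowed. Poisson approximation of rare counts underlies the lower bounds of Valiant (2011), and our proof of it follows the Poincaré-inequality approach of Kontoyiannis et al. (2005). Duality between linear statistics and indistinguishable alternatives appears in Juditsky and Nemirovski (2009) and Valiant and Valiant (2011). We stabilize a test by averaging, in the spirit of Baraud (2011), and select it on a separate split, as do Wasserman et al. (2020). The use of Chebyshev polynomials for unseen categories follows Wu and Yang (2019).

## 4 Limitations of sample-based bounds

### 4.1 Continuous representations

A sample cannot distinguish overlapping densities from finely interleaved disjoint ones. The following is a version of the argument of Ben-David and Urner (2012).

**Proposition 1.** *Let $\mathcal Z=\mathbb R^d$, and let $V$ satisfy Definition 1 on all problems in which $Z$ has a density in both domains. Then $\Pr(V=1)\ge2/3$ on every such problem.*

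*Proof.* Partition $\mathcal Z$ into finitely many cells of mass at most $\varepsilon$ in both domains, and let $S$ be a union of cells selected by fair coins. Condition the source on $Z\in S$ and the target on $Z\notin S$. If either event is null, use any fixed problem with disjoint supports. The resulting random problem has $\theta=1$.

Fix $n+m$ points in distinct cells. With probability $2^{-n-m}$, the source points lie in $S$ and the target points lie outside it. Given this, $p_s(S)$ and $p_t(S^c)$ tend to $1/2$ in probability as $\varepsilon\to0$, uniformly in the points. The sample law averaged over $S$ therefore has density at least $1-o(1)$ relative to the original one, on an event of probability $1-o(1)$. The two laws merge in total variation, which proves the claim. ∎

A continuous representation must therefore be quantized, with $\eta$ then referring to the quantized code.

### 4.2 The cost of weak overlap

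When codes are much more frequent in the target than in the source, their target frequencies can reveal their identities. A tailored certificate can exploit this.

**Proposition 2.** *For every $c<1/5$ there is $\gamma>0$ such that, for arbitrarily large $W$, there are an integer $N$ and a family of problems with $\theta=0$ and $p_t(z)\le Wp_s(z)$ for which:*

1. *every member has $\mathrm{opt}_{N,N}\le\gamma$;*
2. *a single certificate that reaches $2\gamma$ on all members needs more than $W^cN$ source points, however many target points it uses.*

The proof is in Appendix A.6. It also shows that symmetry cannot be dropped from Definition 2.

## 5 An instance-optimal bound

From now on $\mathcal Z$ is a known finite or countable set. We write $p_z=p_s(z)$, $q_z=p_t(z)$ and $L_z=L(z)$. The letter $C$ denotes universal constants, and $K=10^7$. Fix integers $n,m,J\ge1$ and put
$$\beta=\sum_{z:\ 0<np_z<mq_z}q_z,\qquad \sigma=\beta+m^{-1/2}.$$
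Thus $\beta$ is the target mass on which the density ratio is finite but exceeds $n/m$. Unsupported codes do not count toward $\beta$.

Give each code the intensity vector $\lambda^z=(np_z(1-L_z),\,np_zL_z,\,mq_z)$. For $\lambda\in\mathbb R_+^3$ and $j\in\mathbb N^3=\{0,1,\dots\}^3$, let $|\cdot|$ denote the sum of coordinates and define
$$\pi_j(\lambda)=e^{-|\lambda|}\frac{\lambda^j}{j!},\qquad \alpha(\lambda)=\frac{\lambda_3}{m}\cdot\frac{\lambda_1}{\lambda_1+\lambda_2}\quad(0/0=0).$$
With $\alpha_z=\alpha(\lambda^z)$, we have $\theta=1-\sum_z\alpha_z$.

A *batch of scale $c$* has $\mathrm{Poi}(cn)$ source points and $\mathrm{Poi}(cm)$ target points. For each code we count the source points with loss 0, the source points with loss 1, and the target points. These count vectors are independent, with laws $\pi(c\lambda^z)$.

**Definition 3.** A *screen* is a batch of scale $KJ$. It declares a code *covered* if the code has a source point, and *light* if it has no source point and fewer than $J$ target points. Let $\chi_z$ be the probability that $z$ is light.

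The accuracy on covered codes can be estimated directly. For light codes we use only the number of codes that show each count vector. Let $\mathcal I=\mathbb N^3$ if $\mathcal Z$ is finite and $\mathcal I=\mathbb N^3\setminus\{0\}$ otherwise. Define
$$\mu_j=\sum_z\chi_z\pi_j(\lambda^z)\quad(j\in\mathcal I),\qquad H(\mu,\mu')^2=\sum_{j\in\mathcal I}\Big(\sqrt{\mu_j}-\sqrt{\mu'_j}\Big)^2 .$$
The vector $\mu$ is summable.

**Definition 4.** For a finitely supported nonnegative measure $\nu$ on $\mathbb R_+^3$, let $(\Pi\nu)_j=\int\pi_j\,d\nu$. Put
$$\Omega_r(\mu)=\inf\Big\{\int\alpha\,d\nu:\ H(\mu,\Pi\nu)\le r\Big\},\qquad A_0=\sum_z(1-\chi_z)\alpha_z,$$
$$\Theta=1-A_0-\Omega_{1/10}(\mu).$$

Informally, $\Theta$ is the largest risk obtainable by exchanging the light codes for others that produce similar counts. The next three lemmas show that $\Theta$ is attainable, that it cannot be beaten, and that it can be bounded explicitly.

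**Lemma 1.** *There is a statistic $U_0$ of at most $CJn$ source and $CJm$ target points such that, on every problem,*
$$\Pr(U_0\ge\theta)\ge3/4,\qquad \Pr(U_0\le\Theta+2^{-J}+C\sigma)\ge3/4.$$

**Lemma 2.** *Let $n,m\ge10^6$. Let $V$ be a symmetric certificate of size at most $(n/2,m/2)$ with $\Pr(V\ge\theta)\ge0.995$ on every problem. If $\Pr(V\le v)\ge0.995$ on a given problem, then $\Theta\le v+C\sigma$ on that problem.*

**Lemma 3.** *Let $Q(x)=\sum_ic_ix^i$ be a polynomial with $Q(0)=1$ and $Q\ge0$ on $[0,\infty)$. With $\Gamma=1+\max_i i!\,|c_i|$,*
$$\Theta\le\theta+\sum_{z:\,p_z>0}q_z\,e^{-np_z}Q(np_z)+C\,\Gamma\,m^{-1/3}.$$

We also use the *simple screen*, which has $J=1$ and declares every uncovered code light. With it, the first claim of Lemma 1 still holds on every problem. All other claims of the three lemmas hold, without the term $2^{-J}$, on problems with $mq_z\le np_z$ for all $z$.

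**Theorem 2.** *For all integers $n,m,J\ge1$ and all $\delta\in(0,1/3]$, there is a statistic $U$ of at most $CJn\log(1/\delta)$ source points and $CJm\log(1/\delta)$ target points with the following property. Let*
$$\xi=2^{-J}+C\big(\beta+m^{-1/2}\big).$$
*On every problem, with probability at least $1-\delta$:*

*(i) Validity. $U\ge\theta$, and hence $R_t\le U+\eta$.*

*(ii) Instance optimality. $U\le\mathrm{opt}_{n,m}+\xi$.*

*(iii) Comparison with Theorem 1.*
$$U\le\inf_{\epsilon>0}B_\epsilon+\sum_{z:\,p_z>0}q_z\min\Big\{1,\frac{C}{p_z\,n\log(2m)}\Big\}+\xi+Cm^{-1/3}.$$

*There is also a version of $U$ with $J=1$ that satisfies (i) on every problem, and satisfies (ii) and (iii) with $\xi=Cm^{-1/2}$ whenever $mq_z\le np_z$ for all $z$.*

*Proof sketch.* For Lemma 1, the chance of being light decays exponentially in a code's intensity. This allows the whole vector $\mu$ to be learned with small error in $H$ from a constant multiple of the data, regardless of its dimension. Duality turns the estimate into a test that is valid on fresh data even if the estimate is wrong.

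For Lemma 2, the same decay makes the light counts nearly Poisson and nearly independent of all other counts. The light codes can then be replaced by a random collection with intensity $\nu$, and no symmetric certificate reliably detects the change.

Chaining the two lemmas gives (ii), and Lemma 3 gives (iii). Complete proofs are in Appendices A.1–A.5. ∎

The statistic requires no densities and no threshold $\epsilon$. On a fixed problem, the remainder in (iii) vanishes as $m$, $J$ and $n/m$ tend to infinity. Theorem 1 for discrete codes, at its best $\epsilon$, is thus the infinite-sample limit of Theorem 2.

To read (ii), take $m=N$ and $n=WN$. If the density ratio is at most $W$, then at fixed confidence the price of not knowing the problem is a factor $O(W)$ in source points and $O(1)$ in target points. By Proposition 2, the first factor cannot be reduced to $W^c$ for any $c<1/5$. On an arbitrary problem, a further factor $\log(1/\gamma)$ gives the error $\gamma+C(\beta+N^{-1/2})$.

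For a loss in $[0,1]$, replace each observed loss by a Bernoulli variable with that mean. This preserves $\theta$, $B_\epsilon$ and $\eta$, so (i) and (iii) still hold.

### 5.1 Incorporating assumptions on the labels

Johansson et al. (2019) conjectured that, under smoothness, nearly invertible representations have small $\eta$. A triangle-inequality argument, similar to that of Lyu et al. (2021), combines with Theorem 2 to remove $\eta$ in this case.

**Corollary 1.** *Suppose that $\mathrm{TV}(p(Y\mid x),p(Y\mid x'))\le d(x,x')$ for a known pseudometric $d$. Let $\psi:\mathcal Z\to\mathcal X$ be a fixed decoder whose error $\rho(x)=d(x,\psi(\phi(x)))$ is at most $b$. Let $\tilde U$ be the statistic of Theorem 2 for the loss $(\ell+\rho)/(1+b)$, and let $x'_1,\dots,x'_m$ be target points. With probability at least $1-2\delta$,*
$$R_t\le(1+b)\,\tilde U+\frac1m\sum_{i=1}^m\rho(x_i')+b\sqrt{\frac{\log(1/\delta)}{2m}}.$$

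*Proof.* If $\phi(x)=\phi(x')=z$, then $h(x)=h(x')$, so $\mathbb E[\ell\mid x']\le\mathbb E[\ell\mid x]+\rho(x)+\rho(x')$. Average over $x\sim p_s(\cdot\mid z)$ when $p_z>0$, and use $\ell\le1$ otherwise. Averaging over $x'\sim p_t$ gives $R_t\le(1+b)\tilde\theta+\mathbb E_t\rho$, where $\tilde\theta$ is $\theta$ for the new loss. Now apply Theorem 2(i) and Hoeffding's inequality. ∎

## 6 Sample sizes in three regimes

The same statistic exploits different kinds of structure, and it remains valid when they are absent.

**Corollary 2.** *Let $\gamma\in(0,1)$, let $W\ge1$ be an integer, and suppose that $q_z\le Wp_z$ for all $z$. Take $n=Wm$ in the last version of $U$ in Theorem 2. Then $U\le\inf_\epsilon B_\epsilon+\gamma$ with probability at least $1-\delta$, for a suitable $m$ of the following order.*

*(a) If $|\mathcal Z|=k\ge2$, then $m=O\big(k/(\gamma\log k)+\gamma^{-3}\big)$.*

*(b) If $|\mathcal Z|=k$ and $p=q$, then $m=O\big(k^{2/3}\gamma^{-4/3}+k^{1/2}\gamma^{-2}\big)$.*

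*(c) If $\epsilon\le p_z\le W\epsilon$ whenever $q_z>0$, then $m=O_{W,\gamma}\big(\epsilon^{-1+1/(6D+1)}\big)$, where $D=\lceil W\log(2/\gamma)\rceil$.*

The proof is in Appendix A.5. At fixed accuracy, (a) has the $k/\log k$ order known for point estimation, so dropping the overlap assumption from the validity guarantee costs only a constant. Parts (b) and (c) are polynomially smaller. In (c), the probability that a target point's code occurs in the source sample tends to zero with $\epsilon$. A bound that charges unseen codes the maximal loss is then vacuous, while $U$ is nearly exact.

## 7 Discussion

We have replaced the population terms of the support-based bound by a statistic that is always valid. Up to the stated sample factors and additive errors, no symmetric bound computed from codes and losses improves on it, on any problem.

The result is information-theoretic. Its constants are very large, and we make no claim about running time. It retains $\eta$ unless an assumption such as that of Corollary 1 is made, and it does not compete with bounds that use geometric assumptions on the codes. The exact price of weak overlap remains open: its exponent in $W$ lies between $1/5$ and $1$.

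## A Proofs

### A.1 Preliminary inequalities

A code is uncovered with probability at most $e^{-np_z}$. Moreover,
$$\chi_z\le\exp\big(1-K|\lambda^z|/2\big). \tag{2}$$
Indeed, for $T\sim\mathrm{Poi}(KJ\lambda_3)$ we have $\Pr(T<J)\le e\,\mathbb Ee^{-T/J}\le e^{1-K\lambda_3/2}$, since $J(1-e^{-1/J})\ge1/2$. Multiplying by $e^{-KJnp_z}$ gives (2). For the simple screen, $\chi_z=e^{-Knp_z}$, and (2) follows from $mq_z\le np_z$.

A code that is neither covered nor light has at least $J$ points, all from the target. This has probability at most $(\lambda^z_3/|\lambda^z|)^J$, which is at most $2^{-J}$ if $mq_z\le np_z$. Since $\alpha_z=0$ when $p_z=0$,
$$\sum_z\alpha_z\Pr(z\text{ is covered})\ge A_0-2^{-J}-\beta. \tag{3}$$
For the simple screen, the left side equals $A_0$.

Splitting the codes according to whether $mq_z\le np_z$ gives
$$\sum_z\alpha_z^2e^{-np_z}\le\sum_{z:\,p_z>0}q_z^2\min\Big\{1,\frac1{np_z}\Big\}\le\frac1m+\beta^2\le\sigma^2. \tag{4}$$

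Finally, let $a,a'$ be summable nonnegative vectors and $\Delta_j=\sqrt{a'_j}-\sqrt{a_j}$. Then $a'_j-a_j=2\sqrt{a_j}\,\Delta_j+\Delta_j^2$. By Cauchy–Schwarz, for bounded $g$,
$$\Big|\sum_jg_j(a'_j-a_j)\Big|\le2H(a,a')\Big(\sum_ja_jg_j^2\Big)^{1/2}+H(a,a')^2\sup_j|g_j|. \tag{5}$$

### A.2 Proof of Lemma 1

**Lemma 4.** *From batches of total scale at most $CJ$, one can compute a finitely supported $\hat\mu\ge0$ such that $\mathbb EH(\hat\mu,\mu)^2\le3/K$ whenever (2) holds.*

*Proof.* Draw a screen and an independent batch of scale $K/2$ with counts $M^z$. Let
$$b_j(M)=\prod_{i=1}^3\binom{M_i}{j_i}(2/K)^{j_i}(1-2/K)^{M_i-j_i},\qquad \tilde\mu_j=\sum_{z\text{ light}}b_j(M^z)\quad(j\in\mathcal I).$$
Here $b_j(M)$ is the probability of obtaining $j$ when each point is kept with probability $2/K$. By Poisson thinning, $\mathbb Eb_j(M^z)=\pi_j(\lambda^z)$, so $\mathbb E\tilde\mu_j=\mu_j$. The discarded counts $M'\sim\pi((K/2-1)\lambda^z)$ are independent of the kept ones, so
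$$\mathbb Eb_j(M^z)^2=\pi_j(\lambda^z)\,\mathbb Eb_j(j+M')\le\pi_j(\lambda^z)(4/K)^{|j|}\,\mathbb E2^{|M'|}\le\pi_j(\lambda^z)(4/K)^{|j|}e^{K|\lambda^z|/2}.$$
By (2) and independence across codes, $\operatorname{Var}\tilde\mu_j\le e(4/K)^{|j|}\mu_j$.

Let $\hat\mu$ be the average of $K$ independent copies of $\tilde\mu$. Since $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$,
$$\mathbb EH(\hat\mu,\mu)^2\le\frac eK\sum_{j\in\mathbb N^3}(4/K)^{|j|}=\frac eK(1-4/K)^{-3}\le\frac3K.\qquad∎$$

**Lemma 5.** *Let $\hat\mu\ge0$ have finite support $S\subset\mathcal I$. Suppose that $\Omega_r(\hat\mu)>0$ and that $H(\hat\mu,\Pi\nu)<r$ for some $\nu$. Then there are $\tau>0$ and a vector $u$, positive on $S$ and zero on $\mathcal I\setminus S$, such that*
$$\tau\sum_{j\in\mathcal I}\pi_j(\lambda)(u_j-1)\le\alpha(\lambda)\quad\text{for all }\lambda\in\mathbb R^3_+, \tag{6}$$
$$\tau\Big(\sum_{j\in S}\hat\mu_j(1-1/u_j)-r^2\Big)\ge\Omega_r(\hat\mu). \tag{7}$$

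*Proof.* The objective is linear in $\nu$, and the constraint $H^2\le r^2$ is convex and strictly feasible. The Lagrange multiplier theorem gives $\tau\ge0$ with
$$\int\alpha\,d\nu+\tau H(\hat\mu,\Pi\nu)^2\ge\Omega_r(\hat\mu)+\tau r^2\quad\text{for all }\nu.$$
Taking $\nu=0$ shows that $\tau>0$.

Let $\mathcal C\subset\mathbb R_+\times\mathbb R_+^S$ be the closed convex cone generated by the vectors
$$\Big(\alpha(\lambda)+\tau\sum_{j\in\mathcal I\setminus S}\pi_j(\lambda),\ (\pi_j(\lambda))_{j\in S}\Big),\qquad\lambda\in\mathbb R_+^3.$$
On $\mathcal C$, the function $F(y,x)=y+\tau\sum_{j\in S}(\sqrt{\hat\mu_j}-\sqrt{x_j})^2$ is continuous, coercive, and at least $\Omega_r(\hat\mu)+\tau r^2$. Let $(y,x)$ be a minimizer. Every $x_j$ is positive, since otherwise the derivative along the generator with $\lambda=(1,1,1)$ would be $-\infty$.

Put $u_j=\sqrt{\hat\mu_j/x_j}$ on $S$, so that $\partial F/\partial x_j=\tau(1-u_j)$. The derivative along each generator is nonnegative, which is (6). The radial derivative vanishes, so $y+\tau\sum_Sx_j(1-u_j)=0$. Together with the identity
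$$\big(\sqrt{\hat\mu_j}-\sqrt{x_j}\big)^2=\hat\mu_j(1-1/u_j)+x_j(1-u_j),$$
this gives $F(y,x)=\tau\sum_S\hat\mu_j(1-1/u_j)$, and (7) follows. ∎

**The statistic.** Each step uses fresh data.

1. Compute $\hat\mu$ by Lemma 4. Obtain $(\tau,u)$ from Lemma 5 with $r=1/20$. If its hypotheses fail, put $\tau=0$ and $u\equiv1$.
2. Let $\hat q$ be the empirical law of $m$ target codes.
3. For $i=1,\dots,K$, draw a screen and a batch of scale 1 with counts $N^z$. Let $c_z$ be the number of source points of code $z$ in the screen, and let $\hat L_z$ be their mean loss. Put
$$\hat\sigma_i=m^{-1/2}+\Big(\sum_{z\text{ covered}}\hat q_z^2/c_z\Big)^{1/2},\qquad A_i=\sum_{z\text{ covered}}\hat q_z(1-\hat L_z)-5\sqrt K\,\hat\sigma_i,$$
$$G_i=\prod_{z\text{ light},\ N^z\in\mathcal I}\frac{1+u_{N^z}}2 .$$
4. Put $A_*=\frac{2\tau}K\big(\sum_i\log G_i-3\big)$. Return $U_0=1-\frac1K\sum_iA_i-A_*$, clipped to $[0,1]$.

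If either total sample size would exceed 200 times its mean, return 1 instead. This has probability at most $0.01$ and enforces the sample budget.

**Validity.** Let $a_i$ and $a'_i$ be the sums of $\alpha_z$ over the covered and the light codes of round $i$, so that $a_i+a'_i\le1-\theta$. Write
$$\sum_{\text{covered}}\hat q_z(1-\hat L_z)-a_i=\sum_{\text{covered}}\hat q_z(L_z-\hat L_z)+\sum_{\text{covered}}(\hat q_z-q_z)(1-L_z).$$
Given $\hat q$ and $(c_z)$, the first sum is centered with variance at most $\frac14\sum\hat q_z^2/c_z$. Given $(c_z)$, the second is centered with variance at most $1/(4m)$. By Chebyshev's inequality and a union bound, with probability at least $0.98$,
$$a_i-10\sqrt K\,\hat\sigma_i\le A_i\le a_i\quad\text{for all }i. \tag{8}$$

If $\tau=0$, then $A_*=0$. Otherwise, condition on step 1 and on the screens. By (6), the factor contributed by a light code has mean at most $1+\alpha_z/(2\tau)$. Hence $\mathbb E\prod_iG_i\le\exp\big(\sum_ia'_i/(2\tau)\big)$, where Fatou's lemma handles infinite $\mathcal Z$. By Markov's inequality, $A_*\le\frac1K\sum_ia'_i$ with probability at least $1-e^{-3}$.

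Combined with (8), this gives $\Pr(U_0\ge\theta)\ge0.9$. This part of the proof does not use (2).

**Tightness on covered codes.** We have $\mathbb E\hat q_z^2\le q_z^2+q_z/m$. For $p_z>0$, the bound $\mathbf 1[c>0]/c\le2/(c+1)$ gives $\mathbb E\big[\mathbf 1[c_z>0]/c_z\big]\le\min\{1,1/(np_z)\}$. By (4), $\mathbb E\hat\sigma_i\le3\sigma$.

By (3) and (4), $\mathbb Ea_i\ge A_0-2^{-J}-\beta$ and $\operatorname{Var}a_i\le\sigma^2$. Markov's inequality, Chebyshev's inequality and (8) now show that, with probability at least $0.96$,
$$\frac1K\sum_iA_i\ge A_0-2^{-J}-C\sigma. \tag{9}$$

**Tightness on light codes.** By Lemma 4, $H:=H(\hat\mu,\mu)\le1/100$ with probability at least $0.99$. Condition on such a $\hat\mu$. The triangle inequality gives $\Omega_{1/20}(\hat\mu)\ge\Omega_{1/10}(\mu)$. A large finite part of $\sum_z\chi_z\delta_{\lambda^z}$ is strictly feasible in Lemma 5. So if $\tau=0$, then $\Omega_{1/10}(\mu)=0=A_*$.

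Suppose that $\tau>0$, and put $g_j=(u_j-1)/(u_j+1)\in[-1,1]$. For $j\in S$,
$$g_j=\tfrac12(1-1/u_j)+\frac{(u_j-1)^2}{2u_j(u_j+1)}\ge\tfrac12(1-1/u_j)+\tfrac12g_j^2.$$
Apply (5) with $a=\hat\mu$, and use $x^2/2-2Hx\ge-2H^2$. This yields
$$\sum_j\mu_jg_j\ge\tfrac12\sum_{j\in S}\hat\mu_j(1-1/u_j)-3H^2.$$
Since $2/(1+u_j)=1-g_j$, averaging over both the screen and the batch gives
$$\mathbb EG_i^{-1}\le\prod_z\Big(1-\chi_z\sum_{j\in\mathcal I}\pi_j(\lambda^z)g_j\Big)\le\exp\Big(-\sum_j\mu_jg_j\Big).$$
By Markov's inequality, $\sum_i\log G_i\ge K\sum_j\mu_jg_j-3$ with probability at least $1-e^{-3}$. On this event, (7) and $6H^2+12/K\le1/400$ give
$$A_*\ge\tau\Big(\sum_{j\in S}\hat\mu_j(1-1/u_j)-6H^2-\frac{12}K\Big)\ge\Omega_{1/20}(\hat\mu)\ge\Omega_{1/10}(\mu).$$
Together with (9), this proves the second claim. The total failure probability is at most $0.04+0.01+e^{-3}+0.01<1/4$. ∎

### A.3 Proof of Lemma 2

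Include each code in a random set $\mathcal L$ independently with probability $\chi_z$. Independently, draw counts $N^z\sim\pi(\lambda^z)$. Let $\mathcal R=(N^z\mathbf 1[z\notin\mathcal L])_z$. We compare three ways of generating a further array $\Phi=(\Phi_j)_{j\in\mathcal I}$.

- Under $\mathbb P_0$, $\Phi_j=\#\{z\in\mathcal L:N^z=j\}$.
- Under $\mathbb P_1$, the $\Phi_j\sim\mathrm{Poi}(\mu_j)$ are independent of each other and of $(\mathcal L,N)$.
- Under $\mathbb P_2$, the same holds with $\Pi\nu$ in place of $\mu$. Here $\nu$ is any measure with $H(\mu,\Pi\nu)\le1/10$.

Write $\Phi_+=(\Phi_j)_{j\ne0}$. Both $\mathcal R$ and $\Phi_+$ have finite support almost surely, so they are discrete random variables.

**Lemma 6.** *The laws of $(\mathcal R,\Phi_+)$ under $\mathbb P_0$ and $\mathbb P_1$ are within $0.01$ in total variation.*

*Proof.* Coordinates with $\mu_j=0$ vanish under both laws and are omitted. Expectations without a subscript are under $\mathbb P_0$. For $j\ne0$, put
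$$S_j=\sum_z\mathbf 1[N^z=0]\,\chi_z\,(\lambda^z)^j/j!.$$
Then $\mathbb ES_j=\mu_j$. By (2), $\chi_z(\lambda^z)^j/j!\le e(2/K)^{|j|}\pi_j(K\lambda^z/2)\le e(2/K)^{|j|}$. Hence $\operatorname{Var}S_j\le e(2/K)^{|j|}\mu_j$.

Let $e_j$ be the unit array at $j$. We claim that
$$(\varphi_j+1)\,\mathbb P_0(\mathcal R=r,\Phi_+=\varphi+e_j)=\mathbb E\big[S_j\mathbf 1[\mathcal R=r,\Phi_+=\varphi]\big]. \tag{10}$$
Indeed, both sides equal $\sum_z\chi_z\pi_j(\lambda^z)P_z$, where $P_z$ is the probability of obtaining $(r,\varphi)$ when $N^z$ is set to zero.

Let $P_\mu$ be the law of $\Phi_+$ under $\mathbb P_1$. The Poisson Poincaré inequality (Last and Penrose, 2017, Chapter 18) states that, for $F\in L^2(P_\mu)$,
$$\operatorname{Var}_{P_\mu}F\le\sum_j\mu_j\,\mathbb E_{P_\mu}\big(F(\varphi+e_j)-F(\varphi)\big)^2.$$
Apply it to $F_r(\varphi)=\sqrt{\mathbb P_0(\varphi\mid r)/P_\mu(\varphi)}$, which satisfies
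$$\mathrm{TV}\big(\mathbb P_0(\cdot\mid r),P_\mu\big)^2\le1-(\mathbb E_{P_\mu}F_r)^2=\operatorname{Var}_{P_\mu}F_r.$$
The law of $\mathcal R$ is the same under $\mathbb P_0$ and $\mathbb P_1$. Average over $r$, and use Jensen's inequality, the identity $\mu_jP_\mu(\varphi)=(\varphi_j+1)P_\mu(\varphi+e_j)$, and (10). The squared distance in the lemma is then at most
$$\sum_{j\ne0}\mathbb E\Big(\sqrt{\mathbb E[S_j\mid\mathcal R,\Phi_+]}-\sqrt{\mu_j}\Big)^2\le\sum_{j\ne0}\frac{\operatorname{Var}S_j}{\mu_j}\le e\big((1-2/K)^{-3}-1\big)<10^{-4}.\qquad∎$$

**Running the certificate.** The pair $(\mathcal R,\Phi_+)$ describes a sample up to the names of its codes. Give the observed codes distinct names in $\mathcal Z$, order the points of each domain at random, and run $V$ on as many of the first points as it needs. Let $T$ be the total number of target points. Let $E$ be the event that such a naming exists, that there are at least $n/2$ source points, and that
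$$T\ge m-400\sqrt m\ \ (\ge m/2),\qquad\sum_jj_3^2\Phi_j\le400m,\qquad V\le v.$$

Under $\mathbb P_0$, symmetry implies that $V$ behaves as on a sample from the given problem. By (2), the mean of $\sum_jj_3^2\Phi_j$ is $\sum_z\chi_z\lambda_3^z(1+\lambda_3^z)\le2m$. Chebyshev's and Markov's inequalities give $\mathbb P_0(E)\ge0.98$. By Lemma 6, $\mathbb P_1(E)\ge0.97$.

If $\mathcal Z$ is infinite, let $E'$ be the sure event. Otherwise, let $E'=\{\sum_{j\in\mathcal I}\Phi_j\le|\mathcal L|\}$. Under $\mathbb P_1$, the two sides of this inequality are independent with common mean $\Lambda=\sum_z\chi_z$. We use two classical facts:

- $\Pr(\mathrm{Poi}(\Lambda)\le\lfloor\Lambda\rfloor)\ge1/e$ (Teicher, 1955).
- A sum of independent Bernoulli variables with mean $\Lambda$ is at least $\lfloor\Lambda\rfloor$ with probability at least $1/2$ (Jogdeo and Samuels, 1968).

Thus $\mathbb P_1(E')\ge1/(2e)>0.18$. The two Poisson arrays have Hellinger affinity $e^{-H(\mu,\Pi\nu)^2/2}$, so their total variation distance is at most $H(\mu,\Pi\nu)\le0.1$. Consequently,
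$$\mathbb P_2(E\cap E')\ge0.05. \tag{11}$$

**The alternative problem.** Realize $\mathbb P_2$ by deleting the codes in $\mathcal L$ and adding new codes whose intensity vectors form a Poisson process with mean measure $\nu$. A new code with vector $\lambda$ receives counts with law $\pi(\lambda)$.

The event $E'$ depends only on this random collection of codes. On $E'$, the collection can be embedded in $\mathcal Z$. Normalizing its source and target intensities gives a problem, with value $\theta'$. If either total intensity is zero, then $E$ fails, so this case can be ignored.

Mark each target point independently with the probability $\lambda_1/(\lambda_1+\lambda_2)$ of its code. Let $T_{\rm old}$ and $T_{\rm new}$ count the marked points on retained and on new codes, and let $T^*=T_{\rm old}+T_{\rm new}$. Each of the following statements fails with $\mathbb P_2$-probability at most $0.005$.

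1. If $E'$ holds and there are enough points to run $V$, then $V\ge\theta'$. Given the collection and the sample sizes, the points are independent draws from the alternative problem, on which $V$ is valid.
2. If $T\ge1$, then $1-\theta'\le T^*/T+10/\sqrt T$. Given the collection and $T$, we have $T^*\sim\mathrm{Bin}(T,1-\theta')$.
3. $T_{\rm old}\le m(A_0+C\sigma)$. Its mean is $mA_0$, and by (4) its variance is at most $m+m^2\sum_z\chi_z\alpha_z^2\le2m^2\sigma^2$.
4. If $y_l$ is the number of marked points on the new code $l$, then
$$\sum_l\log(1+y_l/\sqrt m)\le\sqrt m\int\alpha\,d\nu+\log200.$$
This is Markov's inequality, because $\mathbb E[y_l\mid\lambda]=m\alpha(\lambda)$ implies $\mathbb E\prod_l(1+y_l/\sqrt m)=\exp(\sqrt m\int\alpha\,d\nu)$.

By (11), some outcome in $E\cap E'$ satisfies all four statements. On it, $\sum_ly_l^2\le400m$. Statement 4 and $\log(1+x)\ge x-x^2/2$ then give $T_{\rm new}\le m\int\alpha\,d\nu+C\sqrt m$. Also, $T^*/T-T^*/m=(T^*/T)(1-T/m)\le400/\sqrt m$. Therefore
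$$1-v\le1-\theta'\le\frac{T^*}m+\frac C{\sqrt m}\le A_0+\int\alpha\,d\nu+C\sigma.$$
Taking the infimum over $\nu$ gives $\Theta\le v+C\sigma$. ∎

### A.4 Proof of Lemma 3

Let $\kappa=\lceil\log_2(2m)\rceil$. For $j\in\mathbb N^3$ and $i=j_1+j_2$, put $g_j=0$ if $i=0$, and otherwise
$$g_j=\frac{j_3\mathbf 1[j_3\le\kappa]}m\cdot\frac{j_1}{i}\,(1-i!\,c_i).$$
Let $x=\lambda_1+\lambda_2$. Conditioning on $i$ and using $c_0=1$, we get
$$G(\lambda):=\sum_j\pi_j(\lambda)g_j=\alpha(\lambda)\,\Pr(\mathrm{Poi}(\lambda_3)<\kappa)\,\big(1-e^{-x}Q(x)\big)\le\alpha(\lambda).$$
We have $\sup_j|g_j|\le\Gamma\kappa/m$. Since $\sum_jj_3\mu_j\le m$, we also have $\sum_j\mu_jg_j^2\le\Gamma^2\kappa/m$. By (5), every $\nu$ with $H(\mu,\Pi\nu)\le1/10$ satisfies
$$\int\alpha\,d\nu\ge\sum_jg_j(\Pi\nu)_j\ge\sum_z\chi_zG(\lambda^z)-C\Gamma m^{-1/3}.$$
It follows that
$$\Theta-\theta=\sum_z\chi_z\alpha_z-\Omega_{1/10}(\mu)\le\sum_z\chi_z\alpha_z\Big(e^{-np_z}Q(np_z)+\Pr(\mathrm{Poi}(\lambda_3^z)\ge\kappa)\Big)+C\Gamma m^{-1/3}.$$
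By (2), $\chi_z\Pr(\mathrm{Poi}(\lambda_3^z)\ge\kappa)\le\chi_z2^{-\kappa}e^{\lambda_3^z}\le e/m$. Since $\alpha_z\le q_z\mathbf 1[p_z>0]$, the lemma follows. ∎

### A.5 Proofs of Theorem 2 and Corollary 2

**Theorem 2.** Let $c_0$ be a large universal integer. Apply Lemmas 1–3 with $(c_0n,c_0m)$ in place of $(n,m)$, which leaves $\beta$ unchanged. Let $U$ be the median of an odd number $O(\log(1/\delta))$ of independent copies of $U_0$. By Lemma 1 and Hoeffding's inequality, with probability at least $1-\delta$,
$$\theta\le U\le\Theta+2^{-J}+C\sigma. \tag{12}$$
This proves (i).

For (ii), suppose that a symmetric certificate of size $(n,m)$ reaches $v$. The median of a universal number of independent runs is symmetric, and both of its error probabilities are at most $0.005$. For $c_0$ large enough, Lemma 2 applies and gives $\Theta\le v+C\sigma$. Take the infimum over $v$ and use (12).

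For (iii), let $D$ be the largest odd integer that is at most $\max\{1,\frac18\log m\}$. With $T_D$ the Chebyshev polynomial, put
$$Q(x)=\frac{1-T_D(1-x/D)}{Dx}.$$
Then $Q(0)=1$ because $T_D'(1)=D^2$. Also, $Q\ge0$ on $[0,\infty)$ because $T_D\le1$ on $(-\infty,1]$ for odd $D$.

For $x\le2D$, we use $|T_D|\le1$ and $|T_D'|\le D^2$ on $[-1,1]$. For $x>2D$, we use $|T_D(1-x/D)|\le(2x/D)^D\le e^x$. In both cases,
$$e^{-x}Q(x)\le\min\{1,2/(Dx)\}.$$
Furthermore, $T_D^{(i)}(1)=\prod_{l<i}\frac{D^2-l^2}{2l+1}\le D^{2i}/i!$. Hence the coefficient of $x^i$ in $Q$ is at most $D^i/((i+1)!)^2$ in absolute value, and $\Gamma\le1+e^D\le Cm^{1/8}$.

The proof of Lemma 3 gives the remainder in the sharper form $C\Gamma\sqrt{\log(2m)/m}$, directly from (5) and the two bounds on $g$. For our $Q$ this is at most $Cm^{-1/3}$. Since $D\ge\log(2m)/C$, part (iii) follows from (1) and (12).

The last sentence of the theorem follows in the same way, using the simple screen. ∎

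**Corollary 2.** (a) The sum in Theorem 2(iii) is at most $Ck/(m\log(2m))$.

(b) Chan et al. (2014) distinguish $p=q$ from $\|p-q\|_1>\gamma/4$, with error probability at most $0.1$, from the stated number of samples. Run their test after a uniformly random renaming of $\mathcal Z$. Let $\hat R_s$ estimate $R_s$ to within $\gamma/8$ with probability at least $0.9$. Output $\min\{1,\hat R_s+3\gamma/8\}$ if the test accepts, and 1 otherwise.

Since $\theta\le R_s+\|p-q\|_1$, this is a symmetric certificate. It reaches $\theta+\gamma/2$ when $p=q$. Now apply Theorem 2(ii).

(c) Apply Lemma 3 with $Q(x)=(1-x/x_0)^{2D}$ and $x_0=c_0nW\epsilon$. On the target support, $Q(c_0np_z)\le e^{-2D/W}\le\gamma/2$. Suppose that $m\ge C'\epsilon^{-6D/(6D+1)}$ with $C'\ge1$. Then $x_0\ge\epsilon^{1/(6D+1)}$, so $\Gamma\le2(2D)!\,\epsilon^{-2D/(6D+1)}$ and $\Gamma m^{-1/3}\le2(2D)!\,C'^{-1/3}$. Choose $C'$ large in terms of $W$ and $\gamma$, and use (12) without the term $2^{-J}$. ∎

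### A.6 Proof of Proposition 2

Choose an integer $D\ge2$ with $\frac25\big(\frac12-\frac1{D+1}\big)>c$, and put $\gamma=2^{-D}/3$. Constants in this proof may depend on $D$, and $k\to\infty$.

Let $\mathcal Z=\{0,\dots,k\}$ and $W=k^{5/2}\log k$. For $\omega\in[0,D+1]^k$, consider the problem with zero source loss and
$$q_0=0,\quad q_z\propto k+z,\qquad p_0\propto1,\quad p_z\propto\frac{4\omega_z}{kW}\qquad(1\le z\le k).$$
The family consists of the problems with $\omega\in[1,D+1]^k$. They have $\theta=0$ and, for large $k$, $q_z\le2/k\le Wp_z$.

**Tailored certificates.** Fix $\omega$ in the family, and let $N$ be a large constant times $k^3\log k=W\sqrt k$. Use half of the target sample to name the $k$ most frequent codes $1,\dots,k$, in increasing order of frequency, breaking ties at random. Output 1 if fewer than $k$ codes appear. Consecutive values of $q_z$ differ by at least $1/(2k^2)$. By Bernstein's inequality, the naming is correct on the given problem with probability $1-o(1)$.

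Identity to a known law on $O(k)$ points can be tested against $\ell_1$-distance $\varepsilon$, with error probability $0.1$, from $O(\sqrt k/\varepsilon^2)$ samples (Valiant and Valiant, 2017). With $\varepsilon=\gamma/(4D+5)$, use the remaining data to test two hypotheses:

- The target law, with unnamed codes merged, is $q$.
- The source law of $(z,\ell)$, conditioned on the named codes, has marginal $\bar p_z=\omega_z/\sum_l\omega_l$ and zero loss.

Output $\gamma$ if there are enough points and both tests accept, and output 1 otherwise. This rule is symmetric. It reaches $\gamma$ on the given problem, where the named codes have source mass at least $2/W$.

To check validity, consider any problem, with conditional losses $L'$ and value $\theta'$, and condition on the naming. If either distance exceeds $\varepsilon$, the output is 1 with probability at least $0.9$. Otherwise $\sum_z\bar p_zL'_z\le2\varepsilon$. Since $q_z\le2(D+1)\bar p_z$, we get $\theta'\le\varepsilon+4(D+1)\varepsilon=\gamma$.

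**A single certificate.** Condition a $\mathrm{Bin}(D+1,1/2)$ variable to be odd, or to be even. The two resulting laws share their first $D$ moments, because $\sum_i(-1)^i\binom{D+1}ii^l=0$ for $l\le D$. Draw the $\omega_z$ independently from one of them. Under the odd law, the problem belongs to the family. Under the even law, $\Pr(\omega_z=0)=3\gamma$, so $\theta\to3\gamma$ in probability. The target law is the same in both cases.

Let $n'=\lceil W^cN\rceil$, where we may assume $c\ge0$, and let $x=8n'/(kW)$. Draw Poisson source counts with mean $2n'$ at code 0 and mean $x\omega_z$ at code $z\ge1$. With probability $1-o(1)$, this supplies $n'$ source points.

Expand the Poisson probabilities in powers of $x$. The terms of degree at most $D$ agree under the two priors, so the laws of each count differ by $O(x^{D+1})$ in total variation. The joint laws differ by $O(kx^{D+1})$. This is $o(1)$, because $x=O(W^ck^{-1/2})$ and by the choice of $D$.

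A certificate with $n'$ source points that reaches $2\gamma$ on the family would have $\Pr(V\le2\gamma)\ge2/3-o(1)$ under the odd prior. By validity, the same probability is at most $1/3+o(1)$ under the even prior. This is a contradiction. ∎

The same proof shows why Definition 2 requires symmetry. Remove code 0, so that the density ratio is bounded, and omit the naming step. Each member of the family then has a non-symmetric certificate of size $O(\sqrt k)$ that reaches $\gamma$. A single certificate that reaches $2\gamma$ on all members needs $\Omega(k^{1-1/(D+1)})$ source points.
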